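# The Exact Inertia–Tilt Limit of a Prescribed Performance Protocol for Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly for which rigid quadrotors the model-free prescribed performance protocol of Lapandić, Verginis, Dimarogonas and Wahlberg is valid. We consider bounded disturbances and flights on which roll and pitch do not exceed an angle $\bar\pi<\pi/2$ and the thrust stays away from zero. The answer is given by the sign of an explicit margin, which depends on the inertia tensor and on $\bar\pi$, but not on the tuning. If the margin is positive, the worst-case torque grows linearly in the size $D$ of the moment disturbance. If it is zero, the worst-case torque is finite but grows like $\exp(\Theta(\sqrt D))$. If it is negative, then for every tuning an undisturbed flight from hover reaches infinite torque in finite time, so the original stability theorem needs a further hypothesis. In particular, the protocol is valid for all vehicles whose principal moments have ratio at most $\kappa$ if and only if $\kappa\le\cot^2(\bar\pi/2)$. A model-free change of the torque law removes the restriction on the inertia.

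## I. INTRODUCTION

The inertia of an unmanned aerial vehicle changes whenever it carries a tool or a payload. Controllers that do not need the inertia are therefore attractive, especially if they also enforce bounds on the tracking error. Prescribed performance control (PPC) [2] and funnel control [3] offer such guarantees through feedback that grows without bound at the edge of the allowed error region.

Robust geometric control gives ultimate bounds on the tracking error of a quadrotor [4], and recent work treats the zero-thrust singularity [5] and output-feedback PPC of the attitude [6]. Lapandić, Verginis, Dimarogonas and Wahlberg [1] gave a PPC cascade for the complete underactuated vehicle that uses no model parameters. Their Theorem 1 asserts prescribed performance and bounded signals for every positive definite inertia. Its hypotheses are bounded tilt, nonzero thrust, a bound on the tilt command and an inequality between two gains.

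However, the yaw-rate command of [1] contains two measured angular velocities. Its derivative thus contains the torque, whereas the last step of the proof in [1] treats this derivative as already bounded. The true input gain of the innermost loop is a nonsymmetric matrix that depends on the attitude and on the unknown inertia.

In this paper, we find the exact range of validity of the protocol, for bounded disturbances, bounded tilt and thrust bounded away from zero. Our main contribution is a trichotomy governed by one number $\mu$. The worst-case torque is linear in the moment disturbance for $\mu>0$, a stretched exponential for $\mu=0$, and infinite even without disturbances for $\mu<0$. The upper and lower bounds hold for every tuning. Hence the gain inequality of [1] can be dropped, while no choice of gains can replace the condition $\mu\ge0$. We evaluate this condition for two classes of vehicles and give a torque law that does not need it.

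Multivariable PPC results commonly require the symmetric part of the input gain to be uniformly definite [7], [8]. The closest relaxations require definiteness after multiplication by an auxiliary matrix [9], [10], and we borrow that idea. Those conditions are sufficient and strict. Here the condition is also necessary, and at $\mu=0$ no positive diagonal multiplier makes the gain definite. We handle this case with an angular-momentum term, in the spirit of Lyapunov strictification [11]. Our blow-up argument uses a linear functional of the distances to the funnel walls, a device from the theory of oblique reflection [12]. Negative principal minors are also a classical obstruction in decentralized control [13].

Section II collects the properties of the barrier, and Section III states the problem. Section IV contains the main theorems, Section V applies them to specific vehicles, and Section VI concludes.

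## II. PRELIMINARIES

A scalar channel consists of an error $e$, a gain $k>0$ and a performance function

$$\rho(t)=(\rho_0-\rho_\infty)\exp(-lt)+\rho_\infty,\qquad \rho_0\ge\rho_\infty>0,\quad l>0 .$$

While $e$ is inside its funnel, that is $|e|<\rho$, we set

$$\xi=\frac e\rho,\qquad \varepsilon=\operatorname{atanh}\xi,\qquad u=\frac k\rho\,h(\xi),\qquad h(\xi)=\frac{\operatorname{atanh}\xi}{1-\xi^2}. \tag{1}$$

For vectors, (1) is applied componentwise. Direct calculation gives

$$h(\xi)=\varepsilon\cosh^2\varepsilon,\qquad h'(\xi)=(1+2\varepsilon\tanh\varepsilon)\cosh^4\varepsilon,\qquad \int_0^\xi h=\frac{\varepsilon^2}{2}. \tag{2}$$

We use three consequences of (2).

- **(P1)** $h$ is a smooth odd diffeomorphism of $(-1,1)$ onto $\mathbb R$, and $\varepsilon^2\le|h(\xi)|\le h'(\xi)$.
- **(P2)** The derivative $d\ln h/d\varepsilon=1/\varepsilon+2\tanh\varepsilon$ is at least $2$ for $\varepsilon>0$, and at most $4$ for $\varepsilon\ge1/2$.
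- **(P3)** $\ln h'(\xi)$ is an even, globally Lipschitz function of $\varepsilon$.

The next lemma is the standard scalar step of PPC [2].

**Lemma 1.** *Suppose that $|e|<\rho$ and $\dot e=-\gamma(t)u+d(t)$ on an interval starting at $0$, with $0<\gamma_0\le\gamma\le\gamma_1$ and $|d|\le\bar d$. Then $\varepsilon$, $u$ and $\dot u$ have bounds that depend only on $\gamma_0,\gamma_1,\bar d,k,\rho$ and a bound on $|\varepsilon(0)|$.*

*Proof.* We have $\rho\dot\xi=-\gamma k\rho^{-1}h(\xi)+d-\dot\rho\xi$. Thus $|\xi|$ decreases whenever $|h(\xi)|$ exceeds a constant, and $\xi$ stays in a compact subset of $(-1,1)$. The same equation then bounds $\dot\xi$, and hence $\dot u$. ∎

## III. PROBLEM STATEMENT

We consider the model of [1] for a rigid vehicle:

$$\begin{aligned}\dot p&=v,& m\dot v&=F_zR\hat z+F_d-mg\hat z,\\ \dot\eta&=R_T\,\omega,& I\dot\omega&=-\omega\times I\omega+\tau+\tau_d .\end{aligned}\tag{3}$$

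Here $\hat x,\hat y,\hat z$ is the standard basis, $\eta=(\phi,\theta,\psi)$ contains roll, pitch and yaw, and $R=R_z(\psi)R_y(\theta)R_x(\phi)$. The angular velocity $\omega$ and the torque $\tau$ are expressed in the inertial frame. Accordingly $I=RI_BR^T$, where the body inertia $I_B$ is constant, symmetric and positive definite. The angular momentum $H=I\omega$ satisfies

$$\dot H=\tau+\tau_d. \tag{4}$$

The disturbances $F_d,\tau_d$ are continuous functions of time, and the reference $r=(p_r,\psi_r)$ is $C^1$. We regard yaw as a real variable. All flights that we construct have $|\psi|<\pi$.

With $s_\theta,c_\theta,t_\theta$ denoting sine, cosine and tangent, let

$$R_T=\begin{bmatrix}c_\psi/c_\theta&s_\psi/c_\theta&0\\-s_\psi&c_\psi&0\\c_\psi t_\theta&s_\psi t_\theta&1\end{bmatrix},\qquad a=\begin{bmatrix}c_\psi t_\theta\\s_\psi t_\theta\\0\end{bmatrix},\qquad M=\mathrm{Id}+\hat za^T .$$

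Then $M\omega=(\omega_1,\omega_2,\dot\psi)$. The tilt vector $T_{\phi\theta}=(s_\theta c_\phi,-s_\phi)$ satisfies $R\hat z=(R_\psi T_{\phi\theta},c_\theta c_\phi)$, where $R_\psi$ is the planar rotation by $\psi$. Moreover, $\dot T_{\phi\theta}=Q(\eta)(\omega_1,\omega_2)^T$ for a smooth matrix $Q$ with $\det Q=c_\phi^2$.

In the notation (1), the protocol [1, (11)–(26)] reads

$$\begin{aligned}&e_p=p-p_r,\qquad e_v=v+u_p,\qquad F_z=-u_{v_z},\qquad T_r=-R_\psi^Tu_{v_{xy}}/F_z,\\&e_{\phi\theta}=T_{\phi\theta}-T_r,\qquad e_\psi=\psi-\psi_r,\\&\nu=-(Q^{-1}u_{\phi\theta},\,u_\psi),\qquad e_\omega=M\omega-\nu,\end{aligned}\tag{5}$$

$$\tau=-u_\omega. \tag{6}$$

The matrix $M$ appears because the yaw-rate command [1, (22)] is $-u_\psi-a^T\omega$. A *tuning* is any choice of gains and performance functions for the twelve scalar channels. The nine channels other than $e_\omega$ are called *outer*.

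A *flight* is a closed-loop solution on a finite or infinite interval starting at $0$. On a flight, all errors are inside their funnels, $F_z\ne0$ and $|\phi|,|\theta|<\pi/2$. Fix $\bar\pi\in(0,\pi/2)$ and let $\mathcal E=\{\eta:|\phi|,|\theta|\le\bar\pi\}$.

**Assumption 1.** For some $b\ge1$, all twelve channels have $|\varepsilon(0)|\le b$, and throughout the flight

$$\eta\in\mathcal E,\qquad |F_z|\ge1/b,\qquad \|\dot p_r\|,\ |\dot\psi_r|,\ \|F_d\|\le b .$$

The tilt condition is Assumption 1 of [1]. The thrust condition is the uniform version of [1, (27a)].

We call the protocol *valid* if every maximal flight that satisfies Assumption 1 and has bounded $\tau_d$ exists for all $t\ge0$, with $v,\omega,F_z,\tau$ and all $\varepsilon$ bounded. We also define the worst-case torque

$$\Gamma_b(D)=\sup\|\tau(t)\|, \tag{7}$$

taken over all times and all flights, of any duration, that satisfy Assumption 1 with constant $b$ and have $\|\tau_d\|\le D$. The problem is to decide when the protocol is valid, and to find the growth of $\Gamma_b$.

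Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the vehicle, the tuning, $\bar\pi$ and $b$. They do not depend on $D$, on the flight or on its duration.

## IV. MAIN RESULTS

### A. Preliminaries

Define $G(\eta)=MI^{-1}$. For a horizontal unit vector $n=(n_1,n_2,0)$, let

$$N(\eta,n)=n^TI\,\big(n-(a^Tn)\hat z\big),\qquad \mu=\min_{\eta\in\mathcal E,\ n}N(\eta,n). \tag{8}$$

The vector $n-(a^Tn)\hat z$ is the angular velocity with horizontal part $n$ and zero yaw rate. Thus $\mu\ge0$ says that, in rotations at constant yaw, the horizontal angular momentum never opposes the horizontal angular velocity.

Partition

$$G=\begin{bmatrix}A&q_1\\q_2^T&G_{33}\end{bmatrix}.$$

The $2\times2$ matrix $A$ is a principal block of $I^{-1}$, so it is symmetric positive definite.

**Lemma 2.**

*(a) Given $\eta$ and $n$, there is an attitude with the same roll and pitch, and with $|\psi|\le\pi/2$, at which $G_{11}G_{33}-G_{13}G_{31}=N(\eta,n)/\det I_B$.*

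*(b) If $\mu\ge0$, there are smooth functions $\lambda>0$, $\delta\ge0$ and $\ell\in\mathbb R^2$ on $\mathcal E$, periodic in $\psi$, such that $\Lambda=\operatorname{diag}(1,1,\lambda)$ satisfies*

$$u^T\Lambda Gu=\zeta^TA\zeta+\delta u_3^2,\qquad \zeta=(u_1,u_2)+u_3\ell, \tag{9}$$

*for all $u\in\mathbb R^3$. If $\mu>0$, then $\delta>0$.*

*Proof.* Let $x$ be a horizontal unit vector, also regarded as an element of $\mathbb R^2$, and let $n=x\times\hat z$. Then $x\times(\hat z+a)=n-(a^Tn)\hat z$. The Binet–Cauchy identity and $I^{-1}x\times I^{-1}\hat z=In/\det I$ give

$$(x^TAx)G_{33}-(x^Tq_1)(x^Tq_2)=\det\!\big([x,\ \hat z+a]^TI^{-1}[x,\ \hat z]\big)=\frac{N(\eta,n)}{\det I_B}. \tag{10}$$

The value of $N$ is unchanged when the vehicle and $n$ are rotated together about $\hat z$. We can therefore choose $|\psi|\le\pi/2$ so that $n=\pm\hat y$. Then $x=\mp\hat x$, and (a) follows.

For (b), put $\tilde q_i=A^{-1/2}q_i$, $\beta_i=\|\tilde q_i\|^2$ and $P=2G_{33}-\tilde q_1^T\tilde q_2$. If $\mu\ge0$, then (10) gives

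$$G_{33}\ge\max_{\|x\|=1}(x^T\tilde q_1)(x^T\tilde q_2)=\tfrac12\big(\tilde q_1^T\tilde q_2+\sqrt{\beta_1\beta_2}\big).$$

Hence $P\ge\sqrt{\beta_1\beta_2}$, strictly if $\mu>0$. Also $P>0$. Otherwise $G_{33}$ and one of $q_1,q_2$ would vanish, which contradicts the invertibility of $G$. Set

$$\lambda=\frac{P+\beta_1}{P+\beta_2},\qquad \ell=\tfrac12A^{-1}(q_1+\lambda q_2).$$

Completing the square yields (9) with

$$\delta=\frac{2P\lambda-\beta_1-\beta_2\lambda^2}{4}=\frac{(P^2-\beta_1\beta_2)(2P+\beta_1+\beta_2)}{4(P+\beta_2)^2}.$$

This has the stated sign. ∎

### B. Control Design

From now on, $e,\xi,\varepsilon,u$ without a channel name refer to the three channels of $e_\omega$. Their gains are $k_i$, their performance functions are $\rho_i$, and $\rho=\operatorname{diag}(\rho_1,\rho_2,\rho_3)$.

*1) The outer loops.* These need no condition on the gains, provided that they are treated in a suitable order.

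**Lemma 3.** *Under (5) and Assumption 1, for any torque law and any $\tau_d$, the outer transformed errors and $v,\omega,\dot\eta,F_z$ are bounded by $C$. Moreover,*

$$\dot e=G(\tau+\tau_d)+f,\qquad f=\dot M\omega-\dot\nu-G(\omega\times I\omega),\qquad\|f\|\le C. \tag{11}$$

*Proof.* Equations (3) and (5) give

$$\begin{aligned}\dot e_p&=-u_p+e_v-\dot p_r,\\ m\dot e_{v_z}&=-c_\theta c_\phi u_{v_z}+F_{d,z}-mg+m\dot u_{p_z},\\ m\dot e_{v_{xy}}&=-u_{v_{xy}}+F_zR_\psi e_{\phi\theta}+F_{d,xy}+m\dot u_{p_{xy}},\\ \dot e_\psi&=-u_\psi+e_3-\dot\psi_r,\\ \dot e_{\phi\theta}&=-u_{\phi\theta}+Q(e_1,e_2)^T-\dot T_r .\end{aligned}$$

All errors are bounded by their funnels. Apply Lemma 1 componentwise to the first four lines, in order. This bounds $u_p,u_v,u_\psi$ and their derivatives, and hence $v$, $F_z$, $\dot F_z$ and $\dot\psi=e_3-u_\psi$. Since $|F_z|\ge1/b$, it also bounds $\dot T_r$, so Lemma 1 applies to the last line. It follows successively that $\nu$, $\omega=M^{-1}(e+\nu)$, $\dot\eta$ and $\dot\nu$ are bounded. Differentiating $e=M\omega-\nu$ gives (11). ∎

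*2) Inversion of the protocol.* Let $\chi=(p,v,\eta,\omega)$. Our examples rely on the fact that the reference can command any torque and any nonzero thrust.

**Lemma 4.** *For every time $t$, state $\chi$, thrust $F\ne0$ and $\xi\in\mathbb R^3$, there is a unique reference value $r=\mathcal R(t,\chi,F,\xi)$ for which the outer errors are inside their funnels, $F_z=F$ and $e=\rho\xi$. The map $\mathcal R$ is smooth.*

*Proof.* Solve (5) backwards, using (P1). The vector $\nu=M\omega-\rho\xi$ determines $u_{\phi\theta}$ and $u_\psi$, hence $e_{\phi\theta}$ and $e_\psi$, and hence $T_r$ and $\psi_r$. Next, $u_v=-F(R_\psi T_r,1)$ determines $e_v$. Finally, $u_p=e_v-v$ determines $e_p$ and $p_r$. Each operation is smooth. ∎

*3) A modified torque law.* Besides (6), we consider

$$\tau=-M^Tu_\omega. \tag{12}$$

This is the transposed-Jacobian idea of [14]. It uses only the measured attitude and the signals in (5).

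### C. Stability Analysis

**Theorem 1.** *Consider (3) under (5), (6), with any tuning. The protocol is valid if and only if $\mu\ge0$. More precisely, for all sufficiently large $b$:*

*(i) If $\mu>0$, then $cD\le\Gamma_b(D)\le CD$ for all large $D$.*

*(ii) If $\mu=0$, then $\exp(c\sqrt D)\le\Gamma_b(D)\le\exp(C\sqrt D)$ for all large $D$.*

*(iii) If $\mu<0$, then $\Gamma_b(0)=\infty$. There is a flight with $F_d=\tau_d=0$ that satisfies Assumption 1, has $|F_z-mg|\le mg/2$, and has $\|\tau(t)\|\to\infty$ as $t$ approaches a finite time. It can be chosen to start from hover, with a smooth and eventually constant reference. For a suitable constant reference, such blow-up occurs from a nonempty open set of initial states.*

*The upper bounds in (i) and (ii) hold for all $b\ge1$ and $D\ge1$.*

**Remark 1.** Part (iii) is a counterexample to [1, Theorem 1], whose hypotheses we read on the maximal interval of existence, as in its proof. The tilt and thrust hypotheses hold on that interval. The gain inequality [1, (27b)] can be met because the tuning is arbitrary. The bound [1, (27c)] on $T_r$ holds on every flight, since $T_r=T_{\phi\theta}-e_{\phi\theta}$.

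*Proof of Theorem 1.* The proof has five steps. The first two give the upper bounds and validity, the third gives the lower bounds, and the last two give (iii).

**Step 1: upper bound for $\mu\ge0$.** Let $\|\tau_d\|\le D$ with $D\ge1$. By (11),

$$\rho\dot\xi=-Gu+d,\qquad\|d\|\le CD. \tag{13}$$

Take $(\lambda_1,\lambda_2,\lambda_3)=(1,1,\lambda)$ from Lemma 2. By compactness, periodicity and Lemma 3, we have $c\le\lambda\le C$, $|\dot\lambda|\le C$ and $\|u\|\le C(\|\zeta\|+|u_3|)$. Let

$$V=\tfrac12\sum_i\lambda_ik_i\varepsilon_i^2 .$$

By (2), $\frac{d}{dt}(k_i\varepsilon_i^2/2)=u_i\rho_i\dot\xi_i$. By (P1), $\varepsilon_i^2\le C|u_i|$. Therefore (9) and (13) give

$$\dot V=-u^T\Lambda Gu+u^T\Lambda d+\tfrac12\dot\lambda k_3\varepsilon_3^2\le-c\|\zeta\|^2+C_1D(\|\zeta\|+|u_3|). \tag{14}$$

This estimate has no negative term in $u_3$. We obtain one from the angular momentum. Fix a smooth $\varphi:[-1,1]\to[-1,1]$ with $\varphi(s)=\operatorname{sgn}s$ for $|s|\ge1/2$, and set $\Phi=\varphi(\xi_3)H_3$. Lemma 3 gives $|\Phi|\le C$.

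If $|\xi_3|\ge1/2$, then (4) gives $\dot\Phi\le-|u_3|+D$. If $|\xi_3|\le1/2$, then $|u_3|\le C$ and $|\dot\xi_3|\le C(D+\|\zeta\|)$. In both cases,

$$\dot\Phi\le-|u_3|+C(D+\|\zeta\|). \tag{15}$$

For $W=V+(C_1+1)D\Phi$, inequalities (14), (15) and Young's inequality yield

$$\dot W\le-c\|\zeta\|^2+CD\|\zeta\|-D|u_3|+CD^2\le-D(\|\zeta\|+|u_3|)+CD^2 .$$

Thus $\dot W<0$ when $\|u\|>C_2D$. When $\|u\|\le C_2D$, and also at $t=0$, we have $W\le C\|u\|+CD\le CD$. Hence $W\le CD$ throughout the flight. Since $\Phi$ is bounded, $V\le CD$. Therefore $|\varepsilon_i|\le C\sqrt D$, and (2) gives $\|\tau\|\le\exp(C\sqrt D)$.

Together with Lemma 3 and Assumption 1, this confines the flight, on bounded time intervals, to a compact subset of the domain of the closed-loop vector field. A maximal flight is therefore global, and the protocol is valid.

**Step 2: upper bound for $\mu>0$.** Now (9) gives $x^T\Lambda Gx\ge c\|x\|^2$ for all $x\in\mathbb R^3$. Define $\varepsilon_D$ by $\varepsilon_D\cosh^2\varepsilon_D=D$, so that $\varepsilon_D\ge1/2$. Consider the truncated function

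$$V_D=\tfrac12\sum_i\lambda_ik_i\max\{\varepsilon_i^2-\varepsilon_D^2,\,0\}.$$

Let $\tilde u_i=u_i$ if $|\varepsilon_i|>\varepsilon_D$, and $\tilde u_i=0$ otherwise. Then $\|u-\tilde u\|\le CD$. The function $V_D$ is locally Lipschitz in time, and almost everywhere

$$\dot V_D\le\tilde u^T\Lambda(-Gu+d)+C\|\tilde u\|\le-c\|\tilde u\|^2+CD\|\tilde u\| .$$

So $\dot V_D\le0$ almost everywhere on $\{\|u\|>C_3D\}$. Enlarge $C_3$ so that $\|u(0)\|\le C_3D$.

When $\|u\|\le C_3D$, the lower bound in (P2) gives $|\varepsilon_i|\le\varepsilon_D+C$, and so $V_D\le C\varepsilon_D$. Consequently $V_D\le C\varepsilon_D$ throughout the flight. This implies $\varepsilon_i^2\le\varepsilon_D^2+C\varepsilon_D$, and hence $|\varepsilon_i|\le\varepsilon_D+C$. The upper bound in (P2) gives $\|\tau\|\le CD$.

**Step 3: lower bounds.** Suppose first that $\mu=0$. By Lemma 2(a), there are $\eta^*\in\mathcal E$, a unit vector $z$ with $z_2=0$, and $\gamma\in\mathbb R$ such that $G(\eta^*)z=\gamma\hat y$. We prescribe the motion and then compute the disturbances that produce it.

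Choose $\omega^*$ so that the roll and pitch components of

$$R_T(\eta^*)\big(\omega^*+M(\eta^*)^{-1}e\big)$$

are nonzero and have the signs of $\phi^*$ and $\theta^*$ whenever $|e_i|\le\rho_i(0)$ for all $i$. For a zero angle, take the positive sign. Such an $\omega^*$ exists because $R_T$ is invertible.

Use the constant reference $r=\mathcal R(0,(0,0,\eta^*,\omega^*),mg,0)$ and hold $p=v=0$. For $(t,\eta)$ in a small closed neighborhood of $(0,\eta^*)$, the outer transformed errors are bounded, $|F_z-mg|\le mg/2$, and $\nu=\nu(t,\eta)$ is smooth.

Fix $c_0>0$ with $|\gamma|c_0^2\le\inf_t\rho_2(t)$. For a large parameter $L$, set

$$t_f=L^{-1}\tanh(c_0\sqrt L),\qquad U(t)=h(Lt),\quad 0\le t\le t_f,$$

and prescribe

$$\xi_i(t)=h^{-1}\!\Big(\frac{\rho_i(t)z_i}{k_i}U(t)\Big)\quad(i=1,3),\qquad e_2(t)=-\gamma\int_0^tU. \tag{16}$$

By (2), $\int_0^{t_f}U=c_0^2/2$. Hence $|\xi_2|\le1/2$, and $u=Uz+u_2\hat y$ with $|u_2|\le C$. Also $\xi(0)=0$.

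Solve $\dot\eta=R_TM^{-1}(\nu(t,\eta)+e(t))$ backwards from $\eta(t_f)=\eta^*$. Since $t_f<1/L$, for large $L$ the solution exists on $[0,t_f]$ and satisfies $\|\eta(t)-\eta^*\|\le C(t_f-t)$. By the choice of $\omega^*$, it lies in $\mathcal E$.

Put $\omega=M^{-1}(\nu+e)$ and $F_d=mg\hat z-F_zR\hat z$, and define $\tau_d$ by the last equation of (3) with $\tau=-u$. This is a flight, and it satisfies Assumption 1 with a constant independent of $L$. By (11) and (16),

$$G\tau_d=(\dot e_1,0,\dot e_3)+U\,\big(G(\eta)-G(\eta^*)\big)z+u_2G\hat y-f. \tag{17}$$

The last two terms are bounded. So is the second, because

$$(t_f-t)U\le L^{-1}(1-Lt)h(Lt)\le L^{-1}\operatorname{atanh}(Lt)\le c_0/\sqrt L .$$

For the first term, let $i\in\{1,3\}$. If $z_i=0$, then $e_i=0$. Otherwise $\gamma_i=\rho_iz_i/k_i$ satisfies $c\le|\gamma_i|\le C$ and $|\dot\gamma_i|\le C$. By (P2), $|\varepsilon_i|$ and $\operatorname{atanh}(Lt)$ differ by at most $C$. By (P3), $h'(Lt)\le Ch'(\xi_i)$. Using (P1), we obtain

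$$|\dot\xi_i|=\frac{|\gamma_iLh'(Lt)+\dot\gamma_ih(Lt)|}{h'(\xi_i)}\le CL .$$

Thus (17) gives $\|\tau_d\|\le C_4L$, whereas

$$\|\tau(t_f)\|\ge U(t_f)=c_0\sqrt L\cosh^2(c_0\sqrt L).$$

Taking $L=D/C_4$ proves the lower bound in (ii).

For (i), repeat the construction with $\eta^*=0$, $z=\hat z$ and $e_2\equiv0$, and define $t_f$ by $h(Lt_f)=L$. Then $G\tau_d=\dot e+Gu-f$ has norm at most $CL$, while $\|\tau(t_f)\|=L$.

**Step 4: a trapping region for $\mu<0$.** By continuity and Lemma 2(a), there is an interior point $\eta^*$ of $\mathcal E$ at which the principal submatrix of $G$ with indices $\{1,3\}$ has negative determinant. This submatrix has a real eigenvalue $-2\alpha<0$. Extend a corresponding left eigenvector to $w\in\mathbb R^3$ by $w_2=0$. Put $S=\{i:w_i\ne0\}$ and $\xi_i^*=\operatorname{sgn}w_i$, with $\operatorname{sgn}0=0$.

Let $t_1\ge0$ be any time and $\chi^*$ any state with attitude $\eta^*$. Set $r^*=\mathcal R(t_1,\chi^*,mg,\xi^*)$. Write $y=(t,p,v,\eta,r)$, and let $y^*$ be its value at $(t_1,\chi^*,r^*)$. The outer errors, $F_z$ and $\nu$ depend only on $y$. Choose a closed ball $\mathcal U$ about $y^*$ on which the outer errors are inside their funnels, $\eta\in\mathcal E$, $|\psi|<\pi$, $|F_z-mg|\le mg/2$, and

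$$\xi_i^*\,(w^TG)_i\le-\alpha|w_i|,\qquad i\in S. \tag{18}$$

Let the disturbances vanish and the reference be constant. Since $\omega=M^{-1}(\rho\xi+\nu)$, we may use $(y,\xi)$ as coordinates. Neither $\dot y$ nor $f$ involves the torque, so both are bounded on $\mathcal U\times[-1,1]^3$. Hence

$$\|\dot y\|+\|\dot\xi\|\le C(1+\|u\|). \tag{19}$$

Consider

$$X=\sum_{i\in S}|w_i|\rho_i(1-\xi_i^*\xi_i)=\sum_{i\in S}|w_i|\rho_i-w^Te,$$

which is positive on every flight. Let $\mathcal K$ be the region in which $y\in\mathcal U$, $X\le X_0$, and $|\xi_j|\le1/2$ for $j\notin S$. In $\mathcal K$, the inputs $u_j$ with $j\notin S$ are bounded. For $i\in S$, the quantity $\xi_i^*u_i$ is positive and as large as we wish if $X_0$ is small. Therefore, for small $X_0$, (11) and (18) give

$$\dot X\le w^TGu+C\le-\alpha\sum_{i\in S}|w_i||u_i|+C\le-c(1+\|u\|)\quad\text{in }\mathcal K. \tag{20}$$

By (19) and (20), a trajectory in $\mathcal K$ has length at most $C$ times its initial value of $X$. A solution that starts with $\xi\in(-1,1)^3$ sufficiently near $(y^*,\xi^*)$ can thus reach neither $\partial\mathcal U$ nor $|\xi_j|=1/2$ for $j\notin S$. As $X$ decreases, the solution remains in $\mathcal K$.

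Since $X>0$ and $\dot X\le-c$, its maximal time is finite. Having finite length, it converges, and the limit of $y$ is interior to $\mathcal U$. By maximality, some $|\xi_i|$ tends to $1$. Hence $\|\tau\|\to\infty$. With $t_1=0$ and $r=r^*$, this proves the claim about an open set of initial states.

**Step 5: reaching the region from hover.** Choose a smooth attitude curve along the segment from $0$ to $\eta^*$, equal to $0$ near $t=0$ and to $\eta^*$ for $t\ge1/2$. Use the constant thrust $mg$, no disturbances, and $p(0)=v(0)=0$. Then (3) determines a smooth state $\chi^0(t)$ and torque $\tau^0(t)$. Set $\xi_i^0=h^{-1}(-\rho_i\tau_i^0/k_i)$. By Lemma 4, $\chi^0$ is the closed-loop flight for the reference

$$r^0(t)=\mathcal R(t,\chi^0(t),mg,\xi^0(t)).$$

Apply Step 4 with $t_1=1$ and $\chi^*=\chi^0(1)$. For $\vartheta\in(0,1)$, define

$$\bar r(s)=\mathcal R(1,\chi^*,mg,s\vartheta\xi^*),\qquad0\le s\le1 .$$

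Since $\xi^0(1)=0$, we have $\bar r(0)=r^0(1)$. Let $\sigma(t)$ increase smoothly from $0$ for $t\le1$ to $1$ for $t\ge1+\Delta$, and use the reference

$$r(t)=\bar r(\sigma(t))+(1-\sigma(t))\big(r^0(t)-r^0(1)\big).$$

It is smooth, equals $r^0$ up to time $1$, and is constant after time $1+\Delta$.

For fixed $\vartheta<1$, the points $(1,\chi^*,\bar r(s))$ form a compact subset of the open domain of the closed-loop vector field. The field is bounded near this set. Hence, for small $\Delta$, the flight extends over $[1,1+\Delta]$, and on this interval $\chi=\chi^*+O(\Delta)$ and $F_z=mg+O(\Delta)$. Moreover, $\xi(1+\Delta)\to\vartheta\xi^*$ as $\Delta\to0$.

Choose first $\vartheta$ close to $1$ and then $\Delta$ small. At time $1+\Delta$, the pair $(y,\xi)$ is then as close to $(y^*,\xi^*)$ as Step 4 requires. The resulting flight satisfies Assumption 1 for some $b$, which proves (iii). ∎

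**Theorem 2.** *Consider (3) under (5) and (12). For every positive definite $I_B$, every $\bar\pi<\pi/2$ and every tuning, the protocol is valid, and $\Gamma_b(D)\le CD$ for all $b,D\ge1$.*

*Proof.* Lemma 3 does not depend on the torque law. Thus (13) holds with $G$ replaced by $MI^{-1}M^T$, which is uniformly positive definite on $\mathcal E$. Step 2 applies with $\Lambda=\mathrm{Id}$ and gives $\|u\|\le CD$. Since $M$ is bounded, $\|\tau\|\le CD$. Global existence follows as in Step 1. ∎

**Remark 2.** The order in Theorem 2 is optimal. By (4), any controller that keeps $\omega$ bounded for all time under a constant moment of size $D$ has $\sup\|\tau\|\ge D$.

**Remark 3.** Lemma 3 bounds $v$ without using $F_d$, and $\omega$ without using $\tau_d$. The validity statements therefore extend to continuous state-dependent disturbances, provided that $F_d$ is bounded whenever $(e_p,v)$ is, and $\tau_d$ is bounded whenever $(e_p,v,\omega)$ is. We do not cover the unrestricted dependence on $(\chi,\dot\chi)$ allowed in [1].

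**Remark 4.** Like [1], our positive results impose conditions on the closed-loop tilt and thrust. No torque law allows these to be dropped altogether. Fix the initial state and the reference, and let $F_d=F\hat x$. The thrust in (5) depends only on $(t,p_z,v_z)$, and $|\dot v_z|\le|F_z|/m+g$. So there are $t_0,\bar F>0$, independent of $F$ and of the torque, such that $|F_z|\le\bar F$ up to time $t_0$. Then $m\ddot p_x\ge F-\bar F$, and for large $F$ no flight lasts until $t_0$.

## V. EXAMPLES

We evaluate the margin for two classes of vehicles. Put $\hat I=R_x(\phi)I_BR_x(\phi)^T$. At $\psi=0$, the rotation $R_y(\theta)^T$ maps $n$ to $(c_\theta n_1,n_2,s_\theta n_1)$ and maps $n-(a^Tn)\hat z$ to $(n_1/c_\theta,n_2,0)$. Hence

$$N=(\hat I_{11}+t_\theta\hat I_{13})n_1^2+\big((c_\theta+1/c_\theta)\hat I_{12}+s_\theta\hat I_{23}\big)n_1n_2+\hat I_{22}n_2^2. \tag{21}$$

*1) Vehicles with a given inertia ratio.* Let $\kappa$ be the ratio of the largest principal moment $J_{\max}$ to the smallest one $J_{\min}$.

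**Corollary 1.** *Let $\kappa_*=\cot^2(\bar\pi/2)$. If $\kappa<\kappa_*$, then $\mu>0$. If $\kappa=\kappa_*$, then $\mu\ge0$. For each $\kappa\ge\kappa_*$, some body with principal moments $(1,\kappa,\kappa)$ has $\mu=0$ if $\kappa=\kappa_*$, and $\mu<0$ if $\kappa>\kappa_*$.*

*Proof.* Let $n'$ be the unit vector along $n-(a^Tn)\hat z$. Its angle $\beta$ with $n$ satisfies $\tan\beta=|a^Tn|\le\tan\bar\pi$. Polarization gives the following form of Wielandt's inequality [15]:

$$n^TIn'=\tfrac14\big[(n+n')^TI(n+n')-(n-n')^TI(n-n')\big]\ge J_{\min}\cos^2\tfrac\beta2-J_{\max}\sin^2\tfrac\beta2 .$$

This proves the first two claims. For the last one, take

$$I_B=\kappa\,\mathrm{Id}-(\kappa-1)xx^T,\qquad x=\big(\cos\tfrac{\bar\pi}2,\ 0,\ \sin\tfrac{\bar\pi}2\big).$$

At $\phi=0$, $\theta=\bar\pi$ and $n=\hat x$, formula (21) gives $N\cos\bar\pi=\cos^2(\bar\pi/2)-\kappa\sin^2(\bar\pi/2)$. ∎

The moments $(1,\kappa,\kappa)$ satisfy the triangle inequalities, so these are physical bodies. For tilt bounds of $30^\circ$, $45^\circ$ and $60^\circ$, the threshold $\kappa_*$ is about $13.9$, $5.83$ and $3$.

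As a concrete case, consider

$$I_B=\begin{bmatrix}2&0&-3\\0&11&0\\-3&0&10\end{bmatrix}.$$

It has principal moments $(1,11,11)$ and describes a slender body inclined at about $18^\circ$ to the rotor plane. By (21), the law (6) is invalid for every tuning once $\tan\bar\pi>2/3$, that is, beyond about $33.7^\circ$. Indeed, $G_{33}=(2-3t_\theta)/11$ at $\phi=0$. Past this pitch angle, a torque about the vertical accelerates the Euler yaw angle in the opposite direction.

*2) Vehicles for which every tilt bound is allowed.*

**Corollary 2.** *Suppose that the principal moments satisfy the triangle inequalities. The protocol (5), (6) is valid for every $\bar\pi<\pi/2$ if and only if the roll axis is a principal axis. In that case, $\mu>0$ for every such $\bar\pi$.*

*Proof.* Suppose that (21) is nonnegative at $\phi=0$ for all $|\theta|<\pi/2$. Letting $\theta\to\pm\pi/2$ in the coefficient of $n_1^2$ gives $(I_B)_{13}=0$. The mixed coefficient must then stay bounded, which gives $(I_B)_{12}=0$. So the roll axis is principal.

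Conversely, let the roll axis be principal with moment $J_1$, and let $J_2\le J_3$ be the other moments. For every $\phi$, we have $\hat I_{11}=J_1$, $\hat I_{12}=\hat I_{13}=0$, and

$$\hat I_{23}^2=(\hat I_{22}-J_2)(J_3-\hat I_{22})\le\hat I_{22}(J_3-J_2)\le\hat I_{22}J_1 .$$

The discriminant $s_\theta^2\hat I_{23}^2-4J_1\hat I_{22}$ of (21) is therefore negative, and $\mu>0$. ∎

In particular, under Assumption 1 and bounded moment disturbances, the conclusion of [1] holds for the usual airframe with diagonal body inertia, with no condition on the gains.

## VI. CONCLUSION

For bounded disturbances, bounded tilt and thrust bounded away from zero, the quadrotor protocol of [1] is valid exactly when the margin (8) is nonnegative. The worst-case torque is linear in the moment disturbance for a positive margin, a stretched exponential for a zero margin, and infinite for a negative one, whatever the tuning. The transposed torque law restores linear growth for every rigid vehicle without using its parameters. We have not treated torque saturation or rotor dynamics, and their effect on the threshold remains to be determined.
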